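# Panel data with unrestricted slope heterogeneity across units and time: estimation and inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear panel model with interactive fixed effects in which the slope of one regressor is an arbitrary bounded number in each of the $nT$ cells. The coefficients of any other regressors have low rank. Units are independent, shocks are weakly dependent over time and have thin tails, errors are mean independent of the current regressors, and $T$ grows polynomially with $n$.

Suppose first that the regressor is positive and bounded away from zero, and that the regressors have a factor structure with any pattern of heteroskedasticity. (An instrument with a factor structure can be used instead.) Convex programs then estimate the entire slope matrix in normalized spectral norm at rate $\min(n,T)^{-1/2}$, up to logarithms, however weak the factors are. If the factors are strong and $T\ge n^{1/2+\epsilon}$, the unweighted average slope of each period is estimated at the root-$n$ rate. We then obtain asymptotically valid confidence bands of width $O(\sqrt{n^{-1}\log n})$ for its whole path and for the paths of group contrasts. In this setting no uniformly consistent estimator exists if a second coefficient is also left unrestricted.

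If instead the regressor has a density bounded above and below near zero, as in a stable Gaussian autoregression with cell-specific coefficients, it needs no factor structure and the spectral rate is $\min(n,T)^{-1/3}$. Both spectral rates are minimax up to logarithms.

**Key words:** heterogeneous slope coefficients, interactive fixed effects, average partial effects, simultaneous confidence bands, minimax rates

## 1 Introduction

A panel regression reports one slope, or one slope per period, although the effect it measures usually differs from one observation to the next. Take a regression of growth on the investment share. The return to investment depends on the country, on the year, and on circumstances peculiar to that country in that year. A factor-augmented regression averages these returns with weights proportional to the idiosyncratic variance of investment. These weights move over time, so the regression slope can change in a year in which no country's return has changed.

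Zhu (2017) constructs confidence bands for an unrestricted path of slopes $\beta_t$ under interactive fixed effects. He closes by asking about slopes $\beta_{it}$ that also vary across units, and lists three questions: how the average effect evolves, whether some groups are always more responsive, and whether the movements of the effects are synchronized. He expects that answering them will require some structure on $\beta_{it}$. Later work on inference has imposed such structure, usually additivity or low rank.

The main contribution of this paper is to show that, for one regressor of interest, no such structure is needed. Our model is
$$y_{it}=x_{it}\beta_{it}+w_{it}'\gamma_{it}+\alpha_{it}+u_{it},\qquad i\le n,\ t\le T.\tag{1.1}$$
The fixed effects $\alpha_{it}$ and the coefficients $\gamma_{it}$ on the controls have low rank. The slope matrix $B=(\beta_{it})$ is only bounded. There are thus more parameters than observations, and the slopes may be related in any way to the factors and to the variances of the regressors.

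The idea comes from Zhu's identification argument, which uses the idiosyncratic part of the regressor as an instrument. That argument needs structure on the slope but none on the intercept. Dividing (1.1) by $x_{it}$ exchanges the two: $\beta_{it}$ becomes the intercept, and $\alpha_{it}$ becomes a low-rank slope on $1/x_{it}$. The same instrument now eliminates all $nT$ slopes. When $x_{it}$ is positive, Jensen's inequality makes it relevant in every cell.

We obtain three kinds of results. First, when $x_{it}$ is bounded away from zero and this instrument or an external one is available, we estimate $B$ in spectral norm. Up to logarithms, the accuracy is the same as if every slope were observed directly with independent noise. No condition on factor strength is needed. For a regressor with a density around zero, different weights give a cube-root rate.

Second, for a regressor bounded away from zero, strong factors and $T\ge n^{1/2+\epsilon}$, we construct simultaneous bands for the unweighted averages $n^{-1}\sum_i\beta_{it}$ and for group contrasts. Their width has the same order as in Zhu (2017), where slopes are equal across units and $T\asymp n^\xi$ with $6/7<\xi<2$. The bands are asymptotically exact when slopes are equal across units, and may be conservative otherwise.

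Finally, we show where the limits lie. Both spectral rates are optimal up to logarithms, so the root-$n$ result does not extend to all regressors that cross zero. With a positive regressor, consistency becomes impossible if one also frees the intercept, a second slope, or the mean of the regressor.

The gain has a price. We use a conditional mean restriction on $u_{it}$ where Zhu uses zero correlation, and we take factors and loadings to be bounded. The origin of $x_{it}$ also matters, because it is the mean outcome at $x_{it}=0$ that has a factor structure.

### Related literature

Interactive fixed effects regressions were developed by Pesaran (2006) and Bai (2009). Keane and Neal (2020) and Lu and Su (2023) study slopes that are additive in unit and time components. The closest work on inference is Chernozhukov, Hansen, Liao and Zhu (2018), who assume that the slope matrices have low rank. This lets them treat several regressors and single cells, which we cannot do. We borrow their device of estimating loadings from other periods.

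Juodis and Weidner (2026) impose no functional form and prove that factor-augmented regressions are consistent for a variance-weighted average. They discuss other weights informally and give no limit distribution. We keep the linear model and obtain unweighted averages and inference.

Dividing by the variable that multiplies a scalar effect goes back to Chamberlain (1992) and Wooldridge (1997). There the effect is constant over time and is then differenced out. The covariance between $y/x$ and $x$ also underlies the ratio estimator of Hartley and Ross (1954). Our weights for regressors that cross zero are the mover and stayer weights of Graham and Powell (2012), who obtain cube-root rates in short panels; see also Sasaki and Ura (2021). Heckman and Vytlacil (1998) and Masten and Torgovitsky (2016) identify mean random coefficients with instruments by restricting the first stage, whereas we restrict the intercept. Our first estimator combines the matrix Dantzig selector (Candès and Plan, 2011) with a max-norm constraint (Srebro and Shraibman, 2005).

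### Organization of the paper and notations

Section 2 states the assumptions, Section 3 gives the main results, and Section 4 applies them to the three questions above. All proofs are in the appendix.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$, and $\mathcal T_r(A)$ is a best rank-$r$ approximation of $A$. The max norm is
$$\gamma_2(A)=\min_{A=UV'}\ \max_i\|U_i\|\max_t\|V_t\|,$$
where $U_i$ and $V_t$ denote rows.

An *array* $A$ has a vector $A_{it}$ of fixed dimension in each cell, and $A^j$ is the matrix of its $j$th coordinates. For arrays, $\|\cdot\|$ and $\gamma_2$ are maxima over $j$, while $\|\cdot\|_*$, $\|\cdot\|_F^2$ and the inner product $\langle\cdot,\cdot\rangle$ are sums over $j$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $T$, $i$ or $t$. An event holds *with high probability* (whp) if its complement has probability $O(n^{-D})$ for every $D$, uniformly over the models considered.

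## 2 Model Setup and Assumptions

Let $d_{it}=(1,w_{it}')'\in\mathbb R^k$ and $a_{it}=(\alpha_{it},\gamma_{it}')'$, so that
$$y_{it}=x_{it}\beta_{it}+d_{it}'a_{it}+u_{it}.$$
We also use an observed vector $z_{it}$, specified in Assumption 2. Put $Q_{it}=\mathbb Ez_{it}$ and $\theta_{it}=(Q_{it}',a_{it}')'\in\mathbb R^p$, with $p$ fixed. The slopes, factors and loadings are treated as nonrandom. The distribution of the data may differ in every cell.

**Assumption 1.**

1. *$|\beta_{it}|\le C$. For each $j\le p$, $\theta^j_{it}=L_i^{j\prime}F_t^j$, where $L^j_i,F^j_t\in\mathbb R^{r_j}$ have norm at most $C$ and $0\le r_j\le C$.*
2. *The processes $\{(x_{it},d_{it},z_{it},u_{it})\}_{t\le T}$ are independent across $i$. Each has strong mixing coefficient at most $\exp(-cs^c)$ at lag $s$. Every entry $\zeta$ has an exponential-type tail: $\mathbb P(|\zeta|>s)\le\exp(1-cs^c)$.*
3. *$\mathbb E(u_{it}\mid x_{it},d_{it},z_{it})=0$.*
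4. *$n^c\le T\le n^C$.*

Part 1 allows time-varying coefficients $\gamma_{it}=\gamma_t$ on the controls. Part 3 concerns only the current period, so it permits feedback and lagged outcomes.

**Assumption 2.** *One of the following designs holds for all $(i,t)$.*

- **(A)** *Positive regressor: $x_{it}\ge c$, $z_{it}=(x_{it},w_{it}')'$ and $\operatorname{Var}(z_{it})\succeq cI$.*
- **(B)** *Instrument: $|x_{it}|\ge c$, $z_{it}$ is a scalar, $\mathbb E[d_{it}(z_{it}-Q_{it})]=0$ and $\mathbb E[d_{it}d_{it}'(Q_{it}-z_{it})/x_{it}]\succeq cI$.*
- **(C)** *Regressor crossing zero: there is no $z_{it}$. Given $d_{it}$, $x_{it}$ has a density bounded by $C$. Also $\mathbb E[d_{it}d_{it}'\mathbf 1\{|x_{it}|\le s\}]\succeq csI$ for $0<s<c$, and $\mathbb E(u_{it}^2\mid x_{it},d_{it})\le C$.*

Design A is the factor model for the regressors used by Zhu (2017), with $x_{it}$ positive. Only the means of the regressors have low rank. Their variances may depend on $\beta_{it}$ cell by cell. In designs B and C the mean of $x_{it}$ may depend on $\beta_{it}$ as well, so units may choose $x_{it}$ knowing their current return.

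**Example 2.1** (Dynamic panels). Let $w_{it}=y_{i,t-1}$, and let $z_{it}=x_{it}\ge c$ be independent of the past. If $x_{it}$ and $y_{i,t-1}$ have variances at least $c$, then (3.1) below shows that design B holds under Assumption 1.

Alternatively, let $y_{it}=\beta_{it}y_{i,t-1}+\alpha_{it}+u_{it}$ with $|\beta_{it}|\le1-c$ and $\alpha$ as in Assumption 1. Suppose that $y_{i0}$ and the $u_{it}$ are independent centered Gaussian variables with variances in $[c,C]$. Each $y_{i\cdot}$ is then a Gaussian Markov chain with bounded means, variances bounded above and below, and geometrically decaying correlations. Assumption 1 and design C therefore hold. The mean of the lagged outcome need not have low rank.

## 3 Main Results

### 3.1 Identification strategy

Consider design A without controls, and let $v_{it}=x_{it}-Q_{it}$ have variance $\sigma_{it}^2$. The population regression of $y_{it}$ on $v_{it}$ in period $t$ gives the weighted average $\sum_i\sigma_{it}^2\beta_{it}/\sum_i\sigma_{it}^2$. We use instead
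$$\frac{y_{it}}{x_{it}}=\beta_{it}+\alpha_{it}\frac1{x_{it}}+\frac{u_{it}}{x_{it}}.$$
Multiplying by $-v_{it}$ and taking expectations removes $\beta_{it}$:
$$\mathbb E\Big[-\frac{v_{it}y_{it}}{x_{it}}\Big]=P_{it}\alpha_{it},\qquad P_{it}=\mathbb E\Big[-\frac{v_{it}}{x_{it}}\Big]=\frac1{Q_{it}}\mathbb E\Big[\frac{v_{it}^2}{x_{it}}\Big]>0.\tag{3.1}$$
The numbers $P_{it}$ are unrestricted and cannot be estimated one by one. We will see that a positive lower bound on them suffices to recover the low-rank matrix $\alpha$. After that, $(y_{it}-\alpha_{it})/x_{it}$ is an unbiased signal of $\beta_{it}$.

To treat all designs together, let $\delta=\min(n,T)^{-1/2}$ in designs A and B, and $\delta=\min(n,T)^{-1/3}$ in design C. Define two weights:

| Design | $h_{it}$ | $g_{it}(q)$ |
|---|---|---|
| A | $1/x_{it}$ | $q_1d_{it}/x_{it}-(1,q_2,\dots,q_k)'$ |
| B | $1/x_{it}$ | $d_{it}(q-z_{it})/x_{it}$ |
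| C | $\mathbf 1\{\lvert x_{it}\rvert>\delta\}/x_{it}$ | $d_{it}\mathbf 1\{\lvert x_{it}\rvert\le\delta\}/\delta$ |

Write $g_{it}=g_{it}(Q_{it})$ and $\varepsilon_{it}=y_{it}-d_{it}'a_{it}=x_{it}\beta_{it}+u_{it}$.

**Lemma 3.1.** *Under Assumptions 1 and 2, for large $n$, the matrix $P_{it}=\mathbb Eg_{it}d_{it}'$ is symmetric with eigenvalues in $[c,C]$. In designs A and B,*
$$\mathbb Eg_{it}\varepsilon_{it}=0,\qquad \mathbb Eh_{it}\varepsilon_{it}=\beta_{it}.$$
*In design C both identities hold up to an error of at most $C\delta$.*

### 3.2 Estimation of $B$

Fix constants $K$ and $c_0$, and let $\tau=\delta\sqrt{nT}\log^{c_0}n$.

**Algorithm 1.**

1. *Let $\hat Q$ minimize $\|q\|_*$ over arrays with $\gamma_2(q)\le K$ and $\|z-q\|\le\tau$. Skip this step in design C.*
2. *Let $\hat a$ minimize $\|b\|_*$ over arrays with $\gamma_2(b)\le K$ for which the array with entries $g_{it}(\hat Q_{it})(y_{it}-d_{it}'b_{it})$ has spectral norm at most $\tau\log n$.*
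3. *Set $\hat B_{it}=h_{it}(y_{it}-d_{it}'\hat a_{it})$.*

Both minimizations are semidefinite programs, and neither needs the number of factors. Any estimate that is undefined is set to zero.

**Theorem 3.1** (Estimation of the slope matrix). *Let Assumptions 1 and 2 hold. Let $K$ and $c_0$ be large enough, depending only on the constants in these assumptions. Then whp*
$$\frac{\|\hat B-B\|}{\sqrt{nT}}\le\delta\log^{c_0+3}n,\qquad\frac{\|\hat Q-Q\|_F+\|\hat a-a\|_F}{\sqrt{nT}}\le\delta\log^{c_0+3}n.$$

Single entries of $\hat B$ are not consistent. The theorem controls, simultaneously, every large block average and every singular value of $B$.

### 3.3 Inference on average slopes

For nonrandom weights $|\pi_i|\le C$, the target is the path
$$\bar\beta_t(\pi)=n^{-1}\sum_{i=1}^n\pi_i\beta_{it},\qquad t=1,\dots,T.$$
The choice $\pi=1$ gives the unweighted average. We now restrict attention to designs A and B and assume strong factors. Let $S_1$ and $S_2$ be the first and the last $\lfloor T/3\rfloor$ periods.

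**Assumption 3.** *For each $j$ and each $S\in\{S_1,S_2\}$, we have $n^{-1}\sum_iL^j_iL_i^{j\prime}\succeq cI$ and $|S|^{-1}\sum_{t\in S}F^j_tF_t^{j\prime}\succeq cI$.*

Stack the estimating equations for $\theta_{it}$ as
$$m_{it}(q,b)=\begin{pmatrix}z_{it}-q\\ g_{it}(q)(y_{it}-d_{it}'b)\end{pmatrix},$$
and let $\bar d_{it}=(0',d_{it}')'\in\mathbb R^p$. Because $P_{it}$ varies freely, the bias of the loadings from Algorithm 1 need not be absorbed by a rotation. We remove it by one regularized Newton step in the loadings and factors jointly.

**Algorithm 2.** *Carry out steps 1 and 2 separately on the periods in $S_1$ and in $S_2$.*

1. *Compute $\hat\theta=(\hat Q,\hat a)$ by Algorithm 1, with the same $\tau$. Let $\hat r_j$ count the singular values of $\hat\theta^j$ above $\sqrt{nT}/\log n$. Write $\bar\theta^j=\mathcal T_{\hat r_j}(\hat\theta^j)=\hat L^j\hat F^{j\prime}$ with $\hat L^{j\prime}\hat L^j=nI$.*
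2. *Let $\hat{\mathcal S}$ be the space of arrays of the form $D^j=U^j\hat F^{j\prime}+\hat L^jV^{j\prime}$. Put $R_{it}(D)=m_{it}(\bar\theta_{it})+\nabla m_{it}(\bar\theta_{it})D_{it}$. Let $\hat D\in\hat{\mathcal S}$ minimize the convex criterion*
$$\|D\|_F^2+\sum_j\big(\|R^j(D)\hat F^j\|_1+\|R^j(D)'\hat L^j\|_1\big),\tag{3.2}$$
*and set $\tilde L^j=\hat L^j+\hat D^j\hat F^j(\hat F^{j\prime}\hat F^j)^{-1}$.*
3. *For $t\le T/2$ take the loadings from $S_2$, and otherwise from $S_1$. Let $\hat\Lambda_i$ be the block diagonal matrix with blocks $\hat L_i^{1\prime},\dots,\hat L_i^{p\prime}$, and define $\tilde\Lambda_i$ likewise. Solve $\sum_i\hat\Lambda_i'm_{it}(\tilde\Lambda_i\hat f_t)=0$ for $\hat f_t$, and set*
$$\tilde\beta_t(\pi)=n^{-1}\sum_i\pi_ih_{it}(y_{it}-\bar d_{it}'\tilde\Lambda_i\hat f_t).$$

Step 3 consists of two successive linear instrumental variables regressions.

Define $\Lambda_i$ from the true loadings, and stack the true factors in $f_t$, so that $\theta_{it}=\Lambda_if_t$. Let
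$$\Sigma_t=-\frac1n\sum_i\Lambda_i'\,\mathbb E[\nabla m_{it}(\theta_{it})]\Lambda_i,\qquad\mu_t=\frac1n\sum_i\pi_i\Lambda_i'\,\mathbb E[h_{it}\bar d_{it}],$$
$$\psi_{it}=\pi_ih_{it}u_{it}-\mu_t'\Sigma_t^{-1}\Lambda_i'm_{it}(\theta_{it}).$$

**Theorem 3.2** (Uniform expansion). *Let Assumptions 1–3 hold with design A or B, and take $K$ and $c_0$ as in Theorem 3.1. Then whp*
$$\max_t\Big|\tilde\beta_t(\pi)-\bar\beta_t(\pi)-\frac1n\sum_i\psi_{it}\Big|\le\frac{\log^Cn}{\min(n,T)}.$$
*Consequently,*
$$\max_t|\tilde\beta_t(\pi)-\bar\beta_t(\pi)|=O_P\Big(\sqrt{\frac{\log n}{n}}+\frac{\log^Cn}T\Big),$$
$$\frac1T\sum_t\{\tilde\beta_t(\pi)-\bar\beta_t(\pi)\}=O_P\Big(\frac{\log^Cn}{\min(n,T)}\Big).$$

In particular, when $n\asymp T$ the mean of all $nT$ slopes is estimated at rate $(nT)^{-1/2}$, up to logarithms.

As in Zhu (2017), we cover many linear combinations $J\bar\beta(\pi)$ of the path at once. Let $\psi_i=(\psi_{i1},\dots,\psi_{iT})'$ and $\Phi(s,\Omega)=\mathbb P(\|N(0,\Omega)\|_\infty\le s)$.

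**Assumption 4.** *The nonrandom matrix $J$ has $T$ columns and at most $n^C$ rows. Each row $J_l'$ satisfies $\|J_l\|_1\le C$ and $n^{-1}\sum_i\operatorname{Var}(J_l'\psi_i)\ge c$.*

For $J=I_T$ it suffices that $\operatorname{Var}(u_{it}\mid x_{it},d_{it},z_{it})\ge c$ and $n^{-1}\sum_i\pi_i^2\ge c$. Indeed, the multiplier $\omega$ of $u_{it}$ in $\psi_{it}$ satisfies $\mathbb E\omega x_{it}=\pi_i$, so $\mathbb E\omega^2\ge\pi_i^2/\mathbb Ex_{it}^2$.

**Algorithm 3.**

1. *Put $\check\theta_{it}=\hat\Lambda_i\hat f_t$. Obtain $\hat\Sigma_t$ and $\hat\mu_t$ from $\Sigma_t$ and $\mu_t$ by dropping the expectations and replacing $(\Lambda_i,\theta_{it})$ with $(\hat\Lambda_i,\check\theta_{it})$.*
2. *Compute*
$$\hat\psi_{it}=\pi_i\{h_{it}(y_{it}-\bar d_{it}'\check\theta_{it})-\tilde\beta_t(1)\}-\hat\mu_t'\hat\Sigma_t^{-1}\hat\Lambda_i'm_{it}(\check\theta_{it}).$$
3. *Let $\hat\Omega=n^{-1}\sum_iJ\hat\psi_i\hat\psi_i'J'$. Compute $\hat s=\Phi^{-1}(1-\eta,\hat\Omega)$ by the Gaussian multiplier bootstrap.*

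**Theorem 3.3** (Simultaneous inference). *Let the conditions of Theorem 3.2 and Assumption 4 hold, and let $T\ge n^{1/2+\epsilon}$ for a constant $\epsilon>0$. For each $\eta\in(0,1)$,*
$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,\|J\tilde\beta(\pi)-J\bar\beta(\pi)\|_\infty\le\hat s\big)\ge1-\eta,\qquad\hat s=O_P(\sqrt{\log n}).$$
*If $\beta_{it}$ does not depend on $i$, the probability converges to $1-\eta$.*

Any excess coverage has the same source as in Neyman's variance estimator for randomized experiments: $\hat\Omega$ counts the dispersion of the slopes as noise.

**Remark 3.1.** In design A the proofs of these theorems use Assumption 1(3) only through $\mathbb Eh_{it}u_{it}=0$ and $\mathbb Eg_{it}u_{it}=0$. A centered random addition to the slope that is uncorrelated with $z_{it}$ can therefore be moved into the error, provided Assumption 1(2) still holds. The theorems then apply to the mean slopes.

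### 3.4 Optimality and necessity of the assumptions

In this subsection the constants in the assumptions are fixed, with $c$ small enough and $C$ large enough. Infima are over all estimators, and suprema are over the models allowed.

**Theorem 3.4** (Lower bounds). *Let $k=1$. Under Assumptions 1–3, in each design and for large $n$,*
$$\inf_{\check B}\sup\ \mathbb E\frac{\|\check B-B\|}{\sqrt{nT}}\ge c'\delta$$
*for some $c'>0$. The minimax absolute error for $\bar\beta_t(1)$ is at least $c'n^{-1/2}$ in designs A and B, and at least $c'n^{-1/3}$ in design C. The bounds for design C hold even if $\mathbb Ex_{it}=1$ is known.*

Thus a factor structure on the regressor does not restore the root-$n$ rate in design C. We make no use of smoothness of the density of $x_{it}$, which can give faster rates in smaller classes.

**Theorem 3.5** (Limits of identification). *Consider design A under Assumptions 1–3. Replace the factor structure by boundedness for any one of the following:*

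- *(a) the intercept $\alpha_{it}$;*
- *(b) the coefficient $\gamma_{it}$ of one control;*
- *(c) the mean of $x_{it}$.*

*In each case, with $k=2$ in (b) and $k=1$ otherwise, every estimator $\check\beta_t$ satisfies*
$$\liminf_{n\to\infty}\ \sup\ \mathbb P\big(|\check\beta_t-\bar\beta_t(1)|>1/5\big)\ge1/2.$$

## 4 Some Important Inference Problems

### 4.1 Time variation in the average effect

Take $\pi=1$ and $J=I_T$ in Theorem 3.3. The intervals $\tilde\beta_t(1)\pm\hat s/\sqrt n$ form a simultaneous band for the average slope. Taking the rows of $J$ to be differences of periods or of blocks of periods, as in Zhu (2017, Section 4), gives tests of constancy and of structural breaks. Changes in the variance of the regressor do not move the target.

### 4.2 Groups that are always more responsive

Let a prespecified group $\mathcal N$ and its complement each contain at least $cn$ units. Put $\pi_i=n/|\mathcal N|$ on $\mathcal N$ and $\pi_i=-n/(n-|\mathcal N|)$ elsewhere. Declare the group more responsive in every period if the whole band lies above zero. Under the conditions of Theorem 3.3, a false declaration has asymptotic probability at most $\eta$.

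Groups chosen from the data are covered by Theorem 3.1. Whp, for all sets $\mathcal N$ of units and $S$ of periods, the averages of $\hat B$ and $B$ over $\mathcal N\times S$ differ by at most $\tau\log^3n/\sqrt{|\mathcal N||S|}$.

### 4.3 Synchronization

All slopes move in parallel exactly when the matrix $B^\circ$, obtained from $B$ by removing row and column means, is zero. Consider the test that rejects when $\|\hat B^\circ\|>\tau\log^3n$. Under the conditions of Theorem 3.1, its size tends to zero, and its power tends to one when $\|B^\circ\|>2\tau\log^3n$.

Structure in $B$ can also be used after the fact. If $B$ has rank $r$, then whp $\|\mathcal T_r(\hat B)-B\|_F\le2\sqrt{2r}\,\tau\log^3n$.

## 5 Conclusion

One slope in a panel with interactive fixed effects can vary freely over both units and periods. For a positive regressor with a factor structure, this freedom does not change the order of the width of simultaneous bands, provided the factors are strong and $T\ge n^{1/2+\epsilon}$. We have not shown that these last two conditions are necessary. The practical choice of $K$ and $\tau$ and the finite-sample behavior of the procedures also remain to be studied.

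# Appendix

We write $U\lesssim b$ if $|U|\le b\log^Cn$ whp for some $C$, using any norm when $U$ has fixed dimension. Since $T\le n^C$, such bounds hold simultaneously over all $i$ and $t$. Let $\rho=\delta\sqrt{nT}$. The tools (T1)–(T5) are stated in Appendix B.

## A Proofs of theoretical results in the main text

### A.1 Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** Drop the subscripts. In designs A and B we have $hx=1$, $\mathbb Egx=0$, $\mathbb Ehu=0$ and $\mathbb Egu=0$. These give both identities. The matrix $P$ is bounded, and in design B its lower bound is assumed.

In design A, $P=\mathbb Ex\,\mathbb E[dd'/x]-\mathbb Ed\,\mathbb Ed'$. For $v=(v_1,v_w')'$, let $s=\mathbb E[v'd]/\mathbb Ex$ and $U=v'd-sx$. Expanding the square and applying Cauchy–Schwarz gives
$$v'Pv=\mathbb Ex\ \mathbb E[U^2/x]\ge\mathbb Ex\,\frac{(\mathbb EU^2)^2}{\mathbb E[U^2x]}.$$
We have $\mathbb EU^2\ge c(s^2+\|v_w\|^2)$. Since $v_1=s\mathbb Ex-v_w'\mathbb Ew$, it follows that $\mathbb EU^2\ge c\|v\|^2$. Also $\mathbb E[U^2x]\le C\|v\|^2$. Hence $P\succeq cI$.

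In design C, the bounds on $P$ follow directly from the assumptions. Moreover, $|\mathbb Ehx-1|=\mathbb P(|x|\le\delta)\le C\delta$ and $\|\mathbb Egx\|\le\mathbb E[\|d\|\mathbf 1\{|x|\le\delta\}]\le C\delta$. ∎

The map $g_{it}(\cdot)$ is affine. Let $\dot g_{it}$ be its derivative. For $\Delta=(\Delta_q',\Delta_a')'$ we have exactly
$$m_{it}(\theta_{it}+\Delta)=\xi_{it}-\mathcal G_{it}\Delta+\mathcal W_{it}[\Delta,\Delta],\tag{A.1}$$
where $\mathcal W_{it}$ is symmetric and bilinear, and
$$\xi=\begin{pmatrix}z-Q\\ g\varepsilon\end{pmatrix},\quad\mathcal G\Delta=\begin{pmatrix}\Delta_q\\ gd'\Delta_a-\varepsilon\dot g\Delta_q\end{pmatrix},\quad\mathcal W[\Delta,\Delta]=\begin{pmatrix}0\\-\dot g\Delta_q\,d'\Delta_a\end{pmatrix}.$$
These operations act on arrays cell by cell.

A *coefficient* is any coordinate of $\xi$, $\mathcal G$, $\mathcal W$, $h\varepsilon$ or $hd$, viewed as an $n\times T$ matrix. Let $M=1$ in designs A and B, and $M=1/\delta$ in design C. Then $\rho^2=M\max(n,T)$ and $M^2\le T$.

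For every coefficient $\zeta$, the variable $\zeta_{it}/M$ has an exponential-type tail and $\mathbb E\zeta_{it}^2\le CM$. In design C the second claim follows from the bounds on the density and the conditional variance. All coefficients have bounded means, with one exception: in design C we have only $\|\mathbb Eh_{it}d_{it}\|\le C\log n$.

**Lemma A.1.** *Let $\zeta$ be a coefficient and $N=\zeta-\mathbb E\zeta$.*

1. *$\|N\|\lesssim\rho$.*
2. *In designs A and B, $\sum_{i,t}b_{it}N_{it}\lesssim\sqrt{nT}$ for bounded nonrandom $b_{it}$.*
3. *In designs A and B, let $v\in\mathbb R^n$ be a function of the data in the block $S$ that Algorithm 2 uses for period $t$. Then $\sum_iv_iN_{it}\lesssim\|v\|$.*

*Proof.* (1) By (T3),
$$|\mathbb EN_{it}N_{is}|\le C\min\{M,\ M^2\exp(-c|t-s|^c)\}.$$
Summing over $s$ shows that each row $N_i$ has $\|\mathbb EN_iN_i'\|\lesssim M$. Applying (T3) to the centered squares gives $\|N_i\|^2\lesssim MT+M^2\sqrt T\lesssim MT$. Now apply (T4) to $N_iN_i'\mathbf 1\{\|N_i\|^2\le MT\log^Cn\}$. For large $C$ all the indicators equal one whp, so $\|N\|^2\lesssim Mn+MT$.

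(2) By (T3), each row sum is $\lesssim\sqrt T$. Truncate the row sums at that level. This changes none of them whp, and changes their means by $O(1/n)$. Hoeffding's inequality across $i$ gives the claim.

(3) Truncate $\zeta_{it}$ at $\log^Cn$ in the same way. Given the data in $S$, the truncated variables are independent across $i$, and the $i$th conditional mean depends only on unit $i$. The block lies on one side of $t$, at distance at least $T/6$. Apply the covariance bound in (T3) to the truncated variable and the sign of its centered conditional mean. It shows that the conditional and unconditional means differ by at most $\exp(-cT^c)\log^Cn$ in $L^1$. By Markov's inequality, all $n$ differences are below $1/n$ whp. Conclude by Hoeffding's inequality, conditionally on the data in $S$. ∎

By (T1), for any coefficient $\zeta$ and any matrix $A$, even one that depends on the data,
$$\|\zeta\circ A\|\le\|\mathbb E\zeta\|_\infty\|A\|_F+\gamma_2(A)\|\zeta-\mathbb E\zeta\|.\tag{A.2}$$

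**Proof of Theorem 3.1.** For large $c_0$, whp every centered coefficient has spectral norm at most $\tau$. We work on this event.

The array $Q$ is feasible in step 1. Thus $\Gamma=\hat Q-Q$ has $\|\Gamma\|\le2\tau$, $\gamma_2(\Gamma)\le2K$ and, by (T2), $\|\Gamma\|_*\le C\|\Gamma\|_F$. From $\|\Gamma\|_F^2\le\|\Gamma\|\|\Gamma\|_*$ we get $\|\Gamma\|_F\le C\tau$.

Let $Z(b)$ be the array constrained in step 2. Then $Z(a)=g\varepsilon+\varepsilon\dot g\Gamma$. Lemma 3.1 and (A.2) give $\|Z(a)\|\le C\tau$, so $a$ is feasible for large $n$. Hence $\Delta=\hat a-a$ has $\gamma_2(\Delta)\le2K$ and $\|\Delta\|_*\le C\|\Delta\|_F$. Cell by cell,
$$P\Delta=\{Z(a)-Z(\hat a)\}-(gd'-P)\Delta-\dot g\Gamma\,d'\Delta.$$
The first term has spectral norm at most $2\tau\log n$. The second has norm at most $C\tau$ by (T1). So does the third, by (A.2), because $\gamma_2(\Gamma^j\circ\Delta^l)\le4K^2$ and $\|\Gamma^j\circ\Delta^l\|_F\le2K\|\Gamma\|_F$. Since $P_{it}\succeq cI$,
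$$c\|\Delta\|_F^2\le\langle\Delta,P\Delta\rangle\le\|\Delta\|_*\|P\Delta\|\le C\|\Delta\|_F\,\tau\log n.$$
Thus $\|\Delta\|_F\le C\tau\log n$.

Finally, $\hat B-B=(h\varepsilon-B)-hd'\Delta$. By Lemma 3.1 and (A.2), its spectral norm is at most $C\tau\log^2n$. ∎

The same proof applies on any fixed subset of periods, because deleting columns cannot increase a spectral norm.

### A.2 Proofs of Theorems 3.2 and 3.3

Here the design is A or B, so $\mathbb E\xi=0$ and $\rho^2=\max(n,T)$.

Multiply the first block of $m_{it}$ by a large constant $\kappa$. The matrix $G_{it}=\mathbb E\mathcal G_{it}$ is then block triangular, with diagonal blocks $\kappa I$ and $P_{it}$ and a bounded off-diagonal block. Hence
$$v'G_{it}v\ge c\|v\|^2\quad\text{for all }v.\tag{A.3}$$
The rescaling changes neither step 3 of Algorithm 2 nor $\psi$ and $\hat\psi$. It changes (3.2) by at most a factor $\kappa$, which is harmless because we use only the order of that criterion at $\hat D$. We adopt it from now on.

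Fix $S\in\{S_1,S_2\}$, and restrict all arrays to $S$ in the next two lemmas. We omit $j$ in statements that hold for each coordinate. Coordinates with $r_j=0$ have empty loadings and are estimated by zero. Let $\bar\Delta=\bar\theta-\theta$.

**Lemma A.2.** *Whp, $\hat r_j=r_j$, the rows of $\hat L$ and $\hat F$ are bounded, and $\hat F'\hat F/T$ has eigenvalues in $[c,C]$. The matrices $H_1=F'\hat F(\hat F'\hat F)^{-1}$ and $H_2=L'\hat L/n$ and their inverses are bounded whp. Moreover,*
$$\|\bar\Delta\|_F\lesssim\rho,\qquad\|\hat L-LH_1\|_F\lesssim\delta\sqrt n,\qquad\|\hat F-FH_2\|_F\lesssim\delta\sqrt T.$$

*Proof.* The nonzero singular values of $\theta$ are of order $\sqrt{nT}$, while $\|\hat\theta-\theta\|_F\lesssim\rho$ and $\delta\le n^{-c}$. Weyl's inequality gives the claims on $\hat r_j$ and $\hat F'\hat F$. Also $\|\bar\Delta\|_F\le2\|\hat\theta-\theta\|_F$.

Since $\|\hat\theta\|_\infty\le K$, the identities $\hat F=\hat\theta'\hat L/n$ and $\hat L=\hat\theta\hat F(\hat F'\hat F)^{-1}$ bound the rows. The same identities hold with $\bar\theta$ in place of $\hat\theta$, so
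$$\hat L-LH_1=\bar\Delta\hat F(\hat F'\hat F)^{-1},\qquad\hat F-FH_2=\bar\Delta'\hat L/n.$$
These give the last two bounds. The matrices $H_1$ and $H_2$ are bounded by their definitions. Their inverses are bounded because $\hat L'\hat L=nI$ and $\hat F'\hat F\succeq cTI$. ∎

The next lemma is the main step. It shows that the error of $\tilde L$ is of second order in every fixed direction.

**Lemma A.3.** *Let $\hat e=\hat LH_1^{-1}-L$ and $e=\tilde LH_1^{-1}-L$. The rows of $\hat e$ are bounded whp, and $\|\hat e\|_F+\|e\|_F\lesssim\delta\sqrt n$. For bounded nonrandom numbers $b_i$,*
$$n^{-1}\sum_ib_ie_i\lesssim\delta^2.$$

*Proof.* **Step 1: linearization.** By Lemma A.2, $\bar\Delta$ has bounded rank and bounded max norm. By Lemma A.1 and (A.2), all coordinates of $\xi$, $\mathcal G-G$, $\mathcal W[\bar\Delta,\cdot]$ and $m(\bar\theta)$ have spectral norm $\lesssim\rho$. For $D\in\hat{\mathcal S}$, (A.1) gives
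$$R(D)=m(\bar\theta)-GD+N_1(D)=\xi-G(\bar\Delta+D)+N_2(D),\tag{A.4}$$
where
$$N_1(D)=-(\mathcal G-G)D+2\mathcal W[\bar\Delta,D],$$
$$N_2(D)=-(\mathcal G-G)(\bar\Delta+D)+\mathcal W[\bar\Delta,\bar\Delta+2D].$$
If $\|D\|_F\lesssim\rho$, then $D$ and $\bar\Delta$ have nuclear norm $\lesssim\rho$, since their ranks are bounded. By (T1), simultaneously for all arrays $\omega$,
$$|\langle\omega,N_1(D)\rangle|+|\langle\omega,N_2(D)\rangle|\lesssim\gamma_2(\omega)\rho^2.\tag{A.5}$$

**Step 2: the value of the criterion.** Let $\hat\Pi$ be the orthogonal projection on $\hat{\mathcal S}$. By (A.3), there is $D^*\in\hat{\mathcal S}$ with $\hat\Pi\{m(\bar\theta)-GD^*\}=0$. It satisfies
$$\|D^*\|_F\le C\|\hat\Pi m(\bar\theta)\|_F\le C\|m(\bar\theta)\|\lesssim\rho,$$
where the middle inequality holds because elements of $\hat{\mathcal S}$ have bounded rank.

The sum in (3.2) is the supremum of $\langle\hat\omega,R(D)\rangle$ over arrays $\hat\omega=U\hat F'+\hat LV'$ with $\|U\|_\infty,\|V\|_\infty\le1$. Such arrays lie in $\hat{\mathcal S}$ and have bounded max norm. By (A.4) and (A.5), the criterion at $D^*$ is $\lesssim\rho^2$. The same then holds at $\hat D$, and in particular $\|\hat D\|_F\lesssim\rho$.

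Put $\tilde\Delta=\bar\Delta+\hat D$. Using (A.4) and (A.5) once more, we obtain
$$\|\tilde\Delta\|_F\lesssim\rho,\qquad\langle\hat\omega,\xi-G\tilde\Delta\rangle\lesssim\rho^2,\tag{A.6}$$
simultaneously for all $\hat\omega=U\hat F'+\hat LV'$ with $\|U\|_\infty,\|V\|_\infty\le C$.

**Step 3: a bounded representer.** Let $b$ be a bounded nonrandom array. Define $\mathcal S$ and $\Pi$ like $\hat{\mathcal S}$ and $\hat\Pi$, using the true $L$ and $F$. By (A.3), there is a nonrandom $\omega\in\mathcal S$ with
$$\Pi(G'\omega-b)=0,\qquad\|\omega\|_F\le C\sqrt{nT}.$$
Let $\Pi_L$ and $\Pi_F$ project on the column spaces of $L$ and $F$. Then $\omega=UF'+LV'$ with $V=\omega'L(L'L)^{-1}$ and $U=(I-\Pi_L)\omega F(F'F)^{-1}$. Hence $\|U\|_F\le C\sqrt n$ and $\|V\|_F\le C\sqrt T$.

We claim that the rows of $U$ and $V$ are bounded. Fix $i$, and let $A\in\mathcal S$ equal $UF'$ in row $i$ and zero elsewhere. The equation $\langle A,G'\omega-b\rangle=0$ and (A.3) imply
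$$c\|A\|_F^2\le C\|A\|_F(\sqrt T+\|V\|_F).$$
So $\|A\|_F\le C\sqrt T$, and Assumption 3 gives $\|U_i\|\le C$. The same argument with one column of $LV'$ gives $\|V_t\|\le C$.

**Step 4: the error in direction $b$.** Take $\hat\omega=U(\hat FH_2^{-1})'+\hat LH_1^{-1}V'$. By Step 3 and Lemma A.2, (A.6) applies to it, and $\|\omega-\hat\omega\|_*\lesssim\rho$. Since $\|\xi-G\tilde\Delta\|\lesssim\rho$, we obtain $\langle\omega,\xi-G\tilde\Delta\rangle\lesssim\rho^2$. Lemma A.1(2) gives $\langle\omega,\xi\rangle\lesssim\sqrt{nT}\le\rho^2$. Hence $\langle\omega,G\tilde\Delta\rangle\lesssim\rho^2$.

Next,
$$(I-\Pi)\tilde\Delta=(I-\Pi_L)(\bar\theta+\hat D)(I-\Pi_F).$$
Here $\bar\theta=\Pi_{\hat L}\bar\theta\,\Pi_{\hat F}$ and $\hat D=\Pi_{\hat L}\hat D+(I-\Pi_{\hat L})\hat D\Pi_{\hat F}$. By Lemma A.2, both $\|(I-\Pi_L)\Pi_{\hat L}\|$ and $\|\Pi_{\hat F}(I-\Pi_F)\|$ are $\lesssim\delta$. Thus $\|(I-\Pi)\tilde\Delta\|_F\lesssim\delta\rho$, and
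$$\langle b,\tilde\Delta\rangle=\langle\omega,G\tilde\Delta\rangle+\langle b-G'\omega,(I-\Pi)\tilde\Delta\rangle\lesssim\rho^2.\tag{A.7}$$

**Step 5: the loadings.** Since $\tilde L=(\bar\theta+\hat D)\hat F(\hat F'\hat F)^{-1}$,
$$e=\tilde\Delta\hat F(\hat F'\hat F)^{-1}H_1^{-1}.$$
This gives $\|e\|_F\lesssim\delta\sqrt n$. For a bounded nonrandom vector $b\in\mathbb R^n$, write
$$b'\tilde\Delta\hat F=b'\tilde\Delta FH_2+b'\tilde\Delta(\hat F-FH_2).$$
The first term is $\lesssim\rho^2$ by (A.7), applied to each coordinate of $b_iF_t$. The second is $\lesssim\sqrt n\,\rho\,\delta\sqrt T=\rho^2$. Hence $b'e\lesssim\rho^2/T=n\delta^2$. The claims on $\hat e$ follow from Lemma A.2. ∎

**Proof of Theorem 3.2.** Multiplying $\hat L^j$ and $\tilde L^j$ by the same invertible matrix changes neither $\tilde\beta_t$ nor $\hat\psi_{it}$. We may therefore take $\hat L=L+\hat e$ and $\tilde L=L+e$.

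Let $\zeta$ be a coefficient and let $b_i$ be bounded and nonrandom. Lemmas A.1(3) and A.3, with $n^{-1/2}\le\delta$, give
$$\frac1n\sum_ib_i(\zeta_{it}-\mathbb E\zeta_{it})\lesssim\delta,\qquad\frac1n\sum_ib_i\zeta_{it}e_i\lesssim\delta^2,\qquad\frac1n\sum_ib_i(\zeta_{it}-\mathbb E\zeta_{it})\hat e_i\lesssim\delta^2.\tag{A.8}$$
Also $\zeta_{it}\lesssim1$. By Cauchy–Schwarz, an average containing one factor $e_i$ or $\hat e_i$ is $\lesssim\delta$, and an average containing two such factors is $\lesssim\delta^2$. Any further factor $\hat e_i$ is bounded.

Let $\Psi(v)=n^{-1}\sum_i\hat\Lambda_i'm_{it}(\tilde\Lambda_i(f_t+v))$. Substitute $\Delta=(\tilde\Lambda_i-\Lambda_i)f_t+\tilde\Lambda_iv$ in (A.1). In $\Psi(0)$, the terms of first order in $(e,\hat e)$ have the form $\mathcal Ge$ or $\xi\hat e$. Both are covered by (A.8), since $\mathbb E\xi=0$. Thus
$$\Psi(v)=\frac1n\sum_i\Lambda_i'\xi_{it}+A_0-(\Sigma_t+A_1)v+A_2[v,v],$$
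with $A_0\lesssim\delta^2$, $A_1\lesssim\delta$ and $A_2\lesssim1$.

By (A.3) and Assumption 3, $\Sigma_t$ and its diagonal blocks have bounded inverses. The first block of $\Psi(v)=0$ is linear and involves only the factors of $Q$. Given its solution, the second block is linear in the remaining factors. Since $\Psi(0)\lesssim\delta$, solving the blocks in turn gives, whp, a unique solution $\hat v=\hat f_t-f_t\lesssim\delta$. Substituting back,
$$\hat v-\Sigma_t^{-1}n^{-1}\sum_i\Lambda_i'\xi_{it}\lesssim\delta^2.$$

Because $h_{it}x_{it}=1$,
$$\tilde\beta_t(\pi)-\bar\beta_t(\pi)=\frac1n\sum_i\pi_ih_{it}u_{it}-\frac1n\sum_i\pi_ih_{it}\bar d_{it}'(\tilde\Lambda_i-\Lambda_i)f_t-\Big(\frac1n\sum_i\pi_ih_{it}\bar d_{it}'\tilde\Lambda_i\Big)\hat v.$$
The middle term is $\lesssim\delta^2$ by (A.8). The expression in parentheses differs from $\mu_t'$ by $\lesssim\delta$. This proves the expansion.

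Each $\psi_{it}$ is a combination of centered coefficients with bounded nonrandom weights. Truncation at $\log^Cn$, Bernstein's inequality and a union bound give $\max_t|n^{-1}\sum_i\psi_{it}|=O_P(\sqrt{n^{-1}\log n})$. Lemma A.1(2) gives $(nT)^{-1}\sum_{i,t}\psi_{it}\lesssim(nT)^{-1/2}\le\delta^2$. The two consequences follow. ∎

**Proof of Theorem 3.3.** Let $b_{it}=\pi_i\{\beta_{it}-\bar\beta_t(1)\}$ and $b_i=(b_{i1},\dots,b_{iT})'$. Define
$$\Omega=\frac1n\sum_i\operatorname{Var}(J\psi_i),\qquad\Omega^*=\Omega+\frac1n\sum_iJb_ib_i'J'.$$
The diagonal entries of both matrices lie in $[c,C]$, and $\mathbb E\|J\psi_i\|_\infty^4\le\log^Cn$. Since $T\ge n^{1/2+\epsilon}$, the remainder in Theorem 3.2, multiplied by $\sqrt n$, is at most $n^{-c}$ whp. By (T5)(a) and (b),
$$\sup_s\big|\mathbb P(\sqrt n\|J\tilde\beta(\pi)-J\bar\beta(\pi)\|_\infty\le s)-\Phi(s,\Omega)\big|\to0.\tag{A.9}$$

The preceding proof gives $\check\theta_{it}-\theta_{it}\lesssim\|\hat e_i\|+\delta$. Together with (A.8), it also shows that $\hat\Sigma_t-\Sigma_t$, $\hat\mu_t-\mu_t$ and $\tilde\beta_t(1)-\bar\beta_t(1)$ are all $\lesssim\delta$. By (A.1), therefore,
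$$\hat\psi_{it}-\psi_{it}-b_{it}\lesssim\|\hat e_i\|+\delta.$$
By truncation and Hoeffding's inequality, each average $n^{-1}\sum_i(\psi_{it}+b_{it})(\psi_{is}+b_{is})$ differs from its mean by $\lesssim n^{-1/2}$. Cauchy–Schwarz and $\|J_l\|_1\le C$ now give $\|\hat\Omega-\Omega^*\|_\infty\lesssim\delta$.

Fix a small $\nu>0$, and let $s_\pm=\Phi^{-1}(1-\eta\pm\nu,\Omega^*)$. By (T5)(c), $s_-\le\hat s\le s_+$ with probability tending to one. By (A.9), the coverage probability lies between $\Phi(s_-,\Omega)-o(1)$ and $\Phi(s_+,\Omega)+o(1)$.

Since $\Omega\preceq\Omega^*$, (T5)(d) gives $\Phi(s_-,\Omega)\ge1-\eta-\nu$. If the slopes do not depend on $i$, then $\Omega=\Omega^*$, and the upper bound is $1-\eta+\nu+o(1)$. Let $\nu\to0$.

Finally, the diagonal of $\hat\Omega$ is bounded whp. A Gaussian union bound then gives $\hat s\le C\sqrt{\log n}$. ∎

### A.3 Proofs of Theorems 3.4 and 3.5

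Both proofs draw the parameters at random. Given the draw, the model belongs to the stated class, so the Bayes risk is a lower bound on the minimax risk.

**Proof of Theorem 3.4.** For a large integer $N$, we construct two laws for a single cell. The Kullback–Leibler divergence between the implied laws of $(x,y)$ will be at most $1/(8N)$. Let $\ell_N$ denote the absolute difference between their mean slopes.

*Designs A and B.* Let $z=x$ be uniform on $[1,2]$, let $\alpha=1$, and let $u$ be an independent standard normal variable. Take $\beta=0$ or $\beta=1/(4\sqrt N)$. The divergence bound holds, and $\ell_N\asymp N^{-1/2}$.

*Design C.* Let $x$ be uniform on $[-1,3]$. For $s=c_1N^{-1/3}$, define
$$\lambda(x)=\frac{\mathbf 1\{|x|>s\}}x+\frac{b\,\mathbf 1\{|x|\le s\}}s,\qquad b=2-s-\tfrac12\log3.$$
Then $|\lambda|\le2/s$ and $\mathbb E\lambda(x)=\mathbb E[x\lambda(x)]=1-s/2$.

For $\nu\in\{0,s/4\}$, set $\alpha=1+\nu$ and draw $\beta\in\{-1,1\}$ with $\mathbb E(\beta\mid x)=-\nu\lambda(x)$. Then draw $y\in\{-10,10\}$ with mean $\alpha+\beta x$ given $(x,\beta)$.

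Given $\beta$, the density of $x$ on $[-1,3]$ is
$$\frac{1-\beta\nu\lambda(x)}{4\{1-\beta\nu(1-s/2)\}}.$$
It lies in $[1/12,3/4]$ and has mean one. Design C therefore holds given $\beta$.

Once $\beta$ is integrated out, $\mathbb E(y\mid x)=1+\nu\{1-x\lambda(x)\}$. The term in braces vanishes for $|x|>s$ and is at most 3 in absolute value otherwise. The variable $y$ is binary with probabilities bounded away from zero, so the divergence is at most $Cs^3$. This is below $1/(8N)$ for small $c_1$. Also $\ell_N=(s/4)(1-s/2)\asymp N^{-1/3}$.

*From cells to the panel.* Take $N=n$. Independently for each period, choose one of the two laws with equal probability, and draw the $n$ cells of that period independently from it. The matrix $\alpha$ has rank one and satisfies Assumption 3.

By Pinsker's inequality, the two laws of the data in period $t$ are at total variation distance at most $1/4$. Other periods carry no information about period $t$. Under either law, $\bar\beta_t(1)$ lies within $\ell_n/4$ of its mean with probability tending to one. Every estimator of $\bar\beta_t(1)$ therefore has Bayes absolute error at least $c'\ell_n$.

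For any $n\times T$ matrix $A$,
$$\frac{\|A\|}{\sqrt{nT}}\ge\frac1T\sum_t\Big|\frac1n\sum_iA_{it}\Big|.$$
So the normalized spectral risk is at least $c'\ell_n$. Using rows in place of columns gives $c'\ell_T$. Finally, $\max(\ell_n,\ell_T)\asymp\delta$. ∎

**Proof of Theorem 3.5.** Give each cell one of two types, independently and with equal probability. Let $y\in\{-10,10\}$ have the conditional mean specified below. In each case we check that, once the type is integrated out, $y$ has mean zero given the regressors. The data then have exactly the same law as in the model with the same regressors and all coefficients zero. It remains to check that the mean slope is at least $1/2$.

*(a) and (b).* For type 2, let $(x,w)$ be uniform on $\{1,3\}^2$, and let $\beta=-1$. For type 1, let $(x,w)$ equal $(2,2)$ with probability $1/2$ and be uniform on $\{1,3\}^2$ otherwise, and let $\beta=2$. Both types have mean $(2,2)$ and variance at least $I/2$.

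In (a), discard $w$ and let the conditional mean of $y$ be $\beta(x-2)$. In (b), let it be $\beta(x-w)$. Both expressions vanish at the central point. Elsewhere, type 1 has conditional probability $1/3$, so $\beta$ has conditional mean zero. The mean slope is $1/2$.

*(c).* Let $x\in\{1,2\}$ and $\alpha=-2$. Type 1 has $\beta=5/2$ and $\mathbb P(x=1)=3/4$. Type 2 has $\beta=1/2$ and $\mathbb P(x=1)=1/4$. Then $\mathbb E(\beta\mid x)=2/x$, so $\mathbb E(y\mid x)=0$. The mean slope is $3/2$.

In each case, two models with the same law of the data have values of $\bar\beta_t(1)$ whose probability limits differ by at least $1/2$. No estimate can be within $1/5$ of both. The two error probabilities therefore sum to at least $1-o(1)$. ∎

## B Useful technical tools

**(T1) Entrywise products** (Horn and Johnson, 1991, Chapter 5; Srebro and Shraibman, 2005). The function $\gamma_2$ is a norm, and
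$$\|A\|_\infty\le\gamma_2(A),\qquad\gamma_2(A\circ N)\le\gamma_2(A)\gamma_2(N),\qquad\|A\circ N\|\le\gamma_2(A)\|N\|.$$
Hence $|\langle A,N\circ D\rangle|\le\gamma_2(A)\|N\|\|D\|_*$.

**(T2) Nuclear norm cone** (see Candès and Plan, 2011). Suppose that the $p$ coordinates of an array $A$ have rank at most $r$, and that $\|A+\Delta\|_*\le\|A\|_*$. Then $\|\Delta\|_*\le2\sqrt{2rp}\,\|\Delta\|_F$.

To see this, let $\Delta_\perp$ be the part of $\Delta$ orthogonal to the row and column spaces of $A$, coordinate by coordinate. Then $\|A+\Delta_\perp\|_*=\|A\|_*+\|\Delta_\perp\|_*$, which gives $\|\Delta_\perp\|_*\le\|\Delta-\Delta_\perp\|_*$. Each coordinate of $\Delta-\Delta_\perp$ has rank at most $2r$.

**(T3) Mixing inequalities.** If $U$ and $V$ have strong mixing coefficient $a$, then (Rio, 2017)
$$|\operatorname{Cov}(U,V)|\le4a\|U\|_{L^\infty}\|V\|_{L^\infty},\qquad|\operatorname{Cov}(U,V)|\le8\sqrt a\,\|U\|_{L^4}\|V\|_{L^4}.$$
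For a centered sequence $W_t$ with mixing coefficients and tails as in Assumption 1(2), Theorem 1 of Merlevède, Peligrad and Rio (2011) implies, for $s\ge2$,
$$\mathbb P\Big(\Big|\sum_{t\le T}W_t\Big|>s\Big)\le T\exp(-cs^c)+2\exp(-cs^2/T).$$
In particular, $\sum_tW_t\lesssim\sqrt T$.

**(T4) Matrix Chernoff bound** (Tropp, 2012, Corollary 5.2). Let $X_i$ be independent positive semidefinite $T\times T$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then $\mathbb P(\|\sum_iX_i\|\ge s)\le Te^{-s/R}$ for $s\ge e^2\mu$.

**(T5) Gaussian approximation.** Let the dimension be at most $n^C$, and let the diagonal entries of $\Omega$ lie in $[c,C]$.

- (a) Let $X_i$ be independent and centered, with average covariance $\Omega$ and $\mathbb E\|X_i\|_\infty^4\le\log^Cn$. Then $\sup_s|\mathbb P(\|n^{-1/2}\sum_iX_i\|_\infty\le s)-\Phi(s,\Omega)|\to0$.
- (b) For all $s$ and $\nu>0$, $\Phi(s+\nu,\Omega)-\Phi(s,\Omega)\le C\nu\sqrt{\log n}$.
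- (c) If $\|\Omega_1-\Omega\|_\infty\le n^{-c}$, then $\sup_s|\Phi(s,\Omega_1)-\Phi(s,\Omega)|\to0$, uniformly in $\Omega_1$.
- (d) If $\Omega\preceq\Omega_1$, then $\Phi(s,\Omega)\ge\Phi(s,\Omega_1)$.

Parts (a) and (b) follow from Proposition 2.1 and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017). Part (c) follows from Lemma 3.1 of Chernozhukov, Chetverikov and Kato (2013). Part (d) is due to Anderson (1955).
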